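# The $\Sigma_2^p$ Approximation Threshold of Resilient Submodular Maximization, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $\alpha$ elements that maximize a monotone submodular function after an attacker removes the worst $\beta$ of them. We determine, up to a constant factor, how well this two-stage game can be approximated when NP problems can be solved for free. Let $\rho=\alpha/(\alpha-\beta)$. For every fixed, sufficiently large bound $\rho_0$ on $\rho$, approximation within a factor $c\ln\rho_0/\ln\ln\rho_0$ is $\Sigma_2^p$-hard under randomized reductions, where $c>0$ is an absolute constant. This holds even for matroid rank functions, given by Boolean circuits. Conversely, a randomized polynomial-time algorithm with access to optimal attacks achieves a factor $O(\ln\rho/\ln\ln\rho)$ for large $\rho$, and a constant factor for bounded $\rho$. As a consequence, unless the polynomial hierarchy collapses, an NP oracle cannot improve the elementary ratio $1-\kappa$ for curvature $\kappa$ by a constant when $\beta$ is unrestricted. The algorithm also accepts approximate attacks. This gives an oracle-free, randomized $O(\alpha^{1/4+\varepsilon})$-approximation for resilient unweighted coverage, for every $\beta$.

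## I. Introduction

A designer who places sensors, chooses features, or appoints leaders in the presence of attacks faces the problem

$$\max_{A\subseteq V,\ |A|\le\alpha}\ \ \min_{B\subseteq A,\ |B|\le\beta} f(A\setminus B),\tag{1}$$

where $f$ is monotone and submodular. Problem (1) contains two NP-hard tasks, choosing a good set and finding a good attack. A designer may be willing to hand either task to an integer programming or satisfiability solver. This raises the questions:

- *(Solvers)* Can a polynomial number of solver calls approximate Problem (1) within a constant factor?
- *(Attacks)* Does a method for computing attacks give a method for defending against them?
- *(Curvature)* Is the factor $1-\kappa_f$ in the guarantees for curvature $\kappa_f$ necessary, even with a solver?

The closest papers on Problem (1) are [1]–[4]. Krause et al. [2] introduced it and gave an algorithm that exceeds the budget and runs in time exponential in $\beta$. Orlin et al. [3] obtained the ratio $0.387$ for $\beta=o(\sqrt\alpha)$, and noted that $1/(\alpha-\beta)$ is always achievable. Bogunovic et al. [4] extended the ratio $0.387$ to $\beta=o(\alpha/\log^3\alpha)$. For arbitrary $\beta$, Tzoumas et al. [1] proved the ratio
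$$\max\Big(1-\kappa_f,\frac1{\beta+1}\Big)\frac{1-e^{-\kappa_f}}{\kappa_f}.$$
They viewed Problem (1) as a two-stage game, and suggested that it should be easier whenever its non-resilient version is easy.

The lower bound $1-1/e$ in [3] is inherited from the case $\beta=0$, so it disappears once a solver is available. The hardness results in [5] concern more general max-min problems and also rest on NP-hardness. Exact $\Sigma_2^p$-completeness is known for many bilevel problems [6], and $\Sigma_2^p$-hardness of approximation is known in other settings [7]. We know of no such result for Problem (1).

In this paper, we show that the answers are governed by the *redundancy* $\rho=\alpha/(\alpha-\beta)$. Write $H(\rho)=\ln\rho/\ln\ln\rho$ for $\rho\ge16$, and $H(\rho)=H(16)$ otherwise. We prove:

- **Hardness (Theorem 1).** For every fixed, large $\rho_0$, it is $\Sigma_2^p$-hard under randomized reductions to approximate instances with $\rho\le\rho_0$ within a factor $cH(\rho_0)$. The hard functions are matroid rank functions given by circuits. For these, the non-resilient problem is solved exactly by the greedy algorithm.
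- **A matching algorithm (Theorem 2).** For all $\alpha$ and $\beta$, any $\gamma$-approximate attack method yields a randomized $O(\gamma H(\rho))$-approximation for the defender. With an NP oracle, $\gamma=1$.
- **Curvature (Corollary 1).** For unrestricted $\beta$, the ratio $1-\kappa_f$ is optimal even with an NP oracle, unless the polynomial hierarchy collapses.
- **Coverage (Corollary 2).** Resilient unweighted coverage has a randomized polynomial-time $O(\alpha^{1/4+\varepsilon})$-approximation for every $\beta$, with no oracle.

Our reduction builds on several known ideas. The matroids are those of Balcan and Harvey [8]. The use of list decoding to make a submodular function efficiently computable is due to Dobzinski and Vondrák [9]. Codes and dispersers were used for $\Sigma_2^p$-hardness by Umans [7], and one of our codes follows the scheme of Alon, Edmonds and Luby [10].

## II. Resilient Submodular Maximization

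*Notation:* We write $n=|V|$, $[r]=\{1,\dots,r\}$, and $f(e\mid S)=f(S\cup\{e\})-f(S)$. For a vector $x$, we write $x(S)=\sum_{e\in S}x_e$.

**Definition 1 (Monotone submodular function).** A function $f:2^V\to\mathbb R$ is monotone if $f(S)\le f(T)$ whenever $S\subseteq T$. It is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. We assume $f(\emptyset)=0$. Such a function is a *matroid rank function* if all its marginals are $0$ or $1$.

**Definition 2 (Curvature).** If all singletons have positive value, the curvature of $f$ is $\kappa_f=1-\min_{e\in V} f(e\mid V\setminus\{e\})/f(\{e\})$.

**Problem 1.** Given a monotone submodular $f$ and integers $0\le\beta<\alpha\le n$, find $A\subseteq V$ with $|A|\le\alpha$ that maximizes
$$\operatorname{val}(A)=\min_{B\subseteq A,\ |B|\le\beta}f(A\setminus B).$$

We denote the optimum by $f^\star$ and put $m=\alpha-\beta$, so that $\rho=\alpha/m$. Since $\operatorname{val}$ is monotone, we may take $|A|=\alpha$. A set $A$ achieves *factor* $r$, or *ratio* $1/r$, if $\operatorname{val}(A)\ge f^\star/r$.

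In complexity statements, $f$ is given by a Boolean circuit that computes $f(S)$ from $S$. Then $\operatorname{val}(A)$ and an optimal attack on $A$ can be computed with polynomially many NP queries. We reduce from the $\Sigma_2^p$-complete problem of deciding whether $\exists x\,\forall y\ \varphi(x,y)=1$, for a Boolean formula $\varphi$ [11].

## III. Hardness of Resilient Submodular Maximization

### A. The hardness theorem

All proofs are in the appendices.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every fixed, sufficiently large $\rho_0$, a randomized polynomial-time algorithm maps a formula $\varphi$ to an instance of Problem 1 with $\rho\le\rho_0$. With probability $1-o(1)$, the circuit of this instance computes a matroid rank function with no element of value zero, and:*

1. *if $\exists x\,\forall y\ \varphi(x,y)=1$, then $f^\star=m$;*
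2. *otherwise, $f^\star<m/(cH(\rho_0))$.*

**Corollary 1.** *Suppose the polynomial hierarchy does not collapse to its third level. Then no randomized polynomial-time algorithm with an NP oracle achieves either of the following with probability at least $2/3$:*

1. *factor $cH(\rho_0)$ on all instances with $\rho\le\rho_0$, for a fixed, sufficiently large $\rho_0$;*
2. *ratio $1-\kappa+\varepsilon$ on all instances of curvature $\kappa$, for a fixed rational $\kappa\in(0,1]$ and a fixed $\varepsilon>0$.*

*On the other hand, the $\alpha$ elements of largest individual value always achieve ratio $1-\kappa_f$.*

**Remark 1.** A mixed-integer linear program can be solved with polynomially many NP queries. Corollary 1 therefore covers every method that solves polynomially many such programs of polynomial size, including constraint generation with polynomially many rounds.

**Remark 2.** Greedy solves the non-resilient problem exactly on all the hard instances. Thus Problem 1 can be $\Sigma_2^p$-hard to approximate within any prescribed constant while its non-resilient version is in P.

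### B. Intuition behind the reduction

Each assignment $x$ is encoded as a candidate set $T_x$ of $\alpha$ elements. We also build an exponentially large family of sets, called *blocks*, and give them rank much smaller than $m$. An attack succeeds if it leaves only elements of one block.

Each block carries a label, which is a list of assignments $y$. A block may keep a large intersection with $T_x$ only if its label contains a refutation of $x$. If some $x$ has no refutation, then $T_x$ is immune to attack.

Otherwise we must defeat every set $A$, including sets that resemble no candidate or mix several. We show that $A$ is correlated with few candidates, so one label can refute them all. We then show that $A$ contains a large part of a block with that label.

The factor $H(\rho)$ comes from a count. To obtain a gap $h$, we use a ground set of $\Theta(h\alpha)$ elements, and so need $h^{\Theta(m)}$ blocks. For $f$ to be computable, a block must be recoverable from about $m/h$ of its elements, which carry about $(m/h)\ln\rho$ nats. Both requirements can be met when $\ln\rho=\Theta(h\ln h)$.

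## IV. Algorithm for Resilient Submodular Maximization

### A. Attack oracles

**Definition 3 (Attack oracle).** Given $A$ with $|A|=\alpha$, a $\gamma$-attack oracle returns $B\subseteq A$ with $|B|\le\beta$ and $f(A\setminus B)\le\gamma\operatorname{val}(A)$.

We use two standard subroutines. The first is polynomial-time submodular minimization [12]. The second is dependent rounding [13]. Given a point $x$ of
$$P=\{x\in[0,1]^V:x(V)=\beta\},$$
it draws a set $A_1$ of exactly $\beta$ elements such that
$$\Pr[S\subseteq A_1]\le\prod_{e\in S}x_e\quad\text{for every }S\subseteq V.\tag{2}$$

### B. The algorithm and its guarantee

Let $L$ be the least integer with $L\ge44$ and $(L/44)^{L/2}\ge3\rho L$. Then $L=O(H(\rho))$. Let $\Pi$ be the Euclidean projection onto $P$. For the current threshold $\eta$, define
$$\operatorname{cl}(Z)=\{e\in V:f(e\mid Z)\le\eta\}.$$

**Algorithm 1.**

1. Set $k=m/L$. Let $v$ be the $(\beta+1)$-st largest singleton value. If $v=0$, return any $\alpha$ elements.
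2. For each $\theta\in\{v,2v,4v,\dots\}$ with $\theta\le mv$, set $\eta=\theta/(4m)$ and $x=(\beta/n)\mathbf 1$, and repeat (a)–(e) $8n^2L^2$ times:
   - (a) Draw $A_1$ from $x$ by dependent rounding.
   - (b) Start with $A_2=\emptyset$ and scan $V\setminus A_1$. Add $e$ to $A_2$ if $|A_2|<m$ and $f(S)\ge\eta|S|$ for all $S\subseteq A_2\cup\{e\}$.
   - (c) Pad $A_1\cup A_2$ to a set $A$ of size $\alpha$. Obtain $B$ from the attack oracle, and record $A$ with the score $f(A\setminus B)$.
   - (d) If the score exceeds $\eta k$, skip (e). Otherwise start with $Z=\emptyset$, scan $A_1\setminus B$, and add $e$ to $Z$ whenever $f(e\mid Z)>\eta$.
   - (e) If $x(\operatorname{cl}(Z))>2k$, replace $x$ by $\Pi\big(x-\frac kn\mathbf 1_{\operatorname{cl}(Z)}\big)$.
3. Return a recorded set $A_{\rm Res}$ of largest score.

**Theorem 2.** *For every instance of Problem 1 and every $\gamma$-attack oracle:*

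1. *with probability at least $1-e^{-n}$, Algorithm 1 returns $\alpha$ elements with*
$$\operatorname{val}(A_{\rm Res})\ge \frac{f^\star}{8\gamma L};$$
2. *Algorithm 1 runs in polynomial time, counting each evaluation of $f$ and each oracle call as one step.*

With an NP oracle we have $\gamma=1$. Theorems 1 and 2 then match up to a constant factor.

**Corollary 2.** *Let $f(S)$ be the size of the union of the explicitly given sets indexed by $S$. For every fixed $\varepsilon>0$, Problem 1 has a randomized polynomial-time $O(\alpha^{1/4+\varepsilon})$-approximation, for all $\beta<\alpha$.*

### C. Intuition behind Algorithm 1

The algorithm maintains a fractional guess $x$ for a set of $\beta$ elements in which every small subset has substantial value. A successful attack reveals a set $\operatorname{cl}(Z)$ of mutually redundant elements that contains most of the survivors.

If $x$ puts much mass on this set, step (e) moves $x$ closer to a correct guess. This is the relaxation method for linear inequalities [14]. If $x$ puts little mass there, the sample was unlucky. A congestion estimate of the kind used in randomized rounding [15] shows that this is rare.

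The set $A_2$ supplies the remaining $m$ elements. If it cannot be filled, then the unselected elements have too little value to matter to any solution.

## V. Concluding Remarks & Future Work

We located, up to a constant factor, the approximation factor at which resilient submodular maximization stops being $\Sigma_2^p$-hard and can be achieved with an NP oracle. It is $\Theta(H(\rho))$. Above it, computing attacks is enough for computing defences.

Our hardness result uses randomized reductions, a fixed bound on $\rho$, and functions given by circuits. It remains open to find the leading constant, to derandomize the reduction, and to prove a similar bound for coverage or log-determinant objectives.

## Appendix A: Proof of Theorem 1

We use the following published results.

**(F1) Reed–Solomon list decoding [16].** Given $N$ distinct points of $\mathbb F_q^2$ and $\nu\ge1$, at most $\sqrt{N/\nu}$ polynomials of degree at most $\nu$ pass through more than $2\sqrt{\nu N}$ of the points. They can be listed in time polynomial in $N$, $\nu$ and $q$.

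**(F2) Folded Reed–Solomon list recovery [17], [18].** Fix an integer $\ell\ge1$. For any $N$, let $p$ be the least prime above $8\ell N$, and let $Q=\mathbb F_p^{8\ell}$. There is a polynomial-time encodable code in $Q^N$ with $|Q|^{N/8}$ codewords and the following property. Given at most $\ell$ symbols for each position, one can list in time $N^{O(\ell)}$ all codewords that use a given symbol in at least $N/2$ positions. (This is the decoder of [18] with folding $8\ell$ and interpolation parameter $4\ell$.)

**(F3) Bounded differences [19].** Let $\Delta$ be a function of $M$ independent variables that changes by at most $1$ when one variable changes. Then $\Pr[\Delta\le\mathbb E\Delta-r]\le e^{-2r^2/M}$ for $r\ge0$.

*Parameters.* By adding dummy variables, assume that $x,y\in\{0,1\}^\nu$ and that $\varphi$ has size at most $\nu$. We say that $y$ *refutes* $x$ if $\varphi(x,y)=0$.

Fix a power of two $h\ge2^{10}$. All asymptotics are for $\nu\to\infty$ with $h$ fixed, and we assume $\nu$ is large. Let $\Gamma_0$ be an alphabet of size $G=h^{24}$, and let $\Gamma=\Gamma_0^{64h}$. Let $q$ be the least power of two with $q\ge\nu^2$. Set
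$$C=32h,\qquad \alpha=q^2,\qquad n=C\alpha,\qquad M=n/|\Gamma|,$$
$$m=M/4,\qquad \beta=\alpha-m,\qquad s=M/h,\qquad t=128s.$$
These are integers, and $M=\Theta(q^2)$. Moreover,
$$\rho=4|\Gamma|/C\le h^{1536h},\qquad m/t=h/512.\tag{3}$$

### A. Candidate sets

Let $V=\mathbb F_q\times\mathbb F_q\times\{0,1\}^{\log_2C}$. Fix a surjective $\mathbb F_2$-linear map $\psi:\mathbb F_q\to\{0,1\}^{\log_2 C}$. Let $P_x$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $x$, and put
$$T_x=\{(a,b,\psi(bP_x(a))):a,b\in\mathbb F_q\}.$$
Then $|T_x|=\alpha$. For $W\subseteq V$, define
$$\mathcal L(W)=\{x:|W\cap T_x|\ge2|W|/C\}.$$

**Lemma 1.** *If $|W|\ge M$, then $|\mathcal L(W)|\le q$, and $\mathcal L(W)$ can be computed in polynomial time.*

*Proof.* For $z\in\mathbb F_q$, let $D_z=\{(b,\psi(bz)):b\in\mathbb F_q\}$ and $u_z=\mathbf 1_{D_z}-\mathbf 1/C$. Then $\langle u_z,u_{z'}\rangle=|D_z\cap D_{z'}|-q/C$. This is zero for $z\ne z'$, and at most $q$ for $z=z'$.

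Let $W_a$ be the slice of $W$ with first coordinate $a$, and put $\xi(a,z)=\langle\mathbf 1_{W_a},u_z\rangle\le q$. Bessel's inequality gives
$$\sum_z\xi(a,z)^2\le q|W_a|\le Cq^2.$$
Let $\zeta=1/(2|\Gamma|)$. It follows that at most $qC/\zeta^2=O(q)$ pairs $(a,z)$ satisfy $\xi(a,z)\ge\zeta q$.

If $x\in\mathcal L(W)$, then
$$\sum_a\xi(a,P_x(a))=|W\cap T_x|-|W|/C\ge M/C=2\zeta q^2.$$
Hence $P_x$ passes through at least $\zeta q$ of those pairs. Since $\nu\le\sqrt q$, (F1) applies and lists $O(\sqrt q)$ polynomials, which we test one by one. ∎

### B. A code that is decodable from small agreement

Put $K=12M\log_2h$.

**Lemma 2.** *A randomized polynomial-time algorithm constructs an encoder $\operatorname{enc}:\{0,1\}^K\to\Gamma^M$ and a decoder, both running in polynomial time. With probability $1-o(1)$, the following holds for every $X\subseteq[M]\times\Gamma$ with $|X|\le hM$. Given $X$, the decoder lists all messages $\mu$ such that $(i,\operatorname{enc}(\mu)_i)\in X$ for at least $s$ positions $i$.*

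*Proof.* Apply (F2) with $\ell=64hG$, and take the least $N$ with $|Q|^{N/8}\ge2^K$. Then $N=\Theta(M/\log M)$ and $|Q|^{N/8}\le2^{2K}$. Put $r=32M/N$. We obtain
$$|Q|\le2^{16K/N}=G^{r/4}.\tag{4}$$

*Encoder.* Give each position $i\in[M]$ exactly $64h$ edges, with independent uniform endpoints in $[N]$. Give each edge $e$ an independent uniformly random function $g_e:Q\to\Gamma_0$. To encode a message, first encode it as $z\in Q^N$ by (F2). The symbol at position $i$ is the tuple of values $g_e(z_u)$, over the edges $e=(i,u)$ of $i$.

*First property.* With probability $1-o(1)$, for every set $I$ of $s$ positions, fewer than $N/4$ vertices of $[N]$ receive fewer than $r$ edges from $I$.

To see this, fix $I$ and a set $U$ of $\lceil N/4\rceil$ vertices. The number of edges from $I$ to $U$ is binomial with mean $2r|U|\ge16M$. It is at most $r|U|$ with probability at most $e^{-2M}$. There are at most $4^M$ pairs $(I,U)$, and $4<e^2$.

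*Second property.* With probability $1-o(1)$, the following holds at every vertex of degree at most $16hr$. For any lists $X_e\subseteq\Gamma_0$ on its edges, of total size at most $16h^2r$, at most $\ell$ symbols $z\in Q$ satisfy $g_e(z)\in X_e$ on at least $r$ edges.

To see this, fix the vertex and the lists. A given $z$ has expected number of matches at most $16h^2r/G$. So it has at least $r$ matches with probability at most $(16eh^2/G)^r\le G^{-r/2}$. Different symbols behave independently, and there are at most $2^{16hrG}$ choices of lists. By (4), the failure probability at the vertex is at most
$$2^{16hrG}\big(|Q|G^{-r/2}\big)^{\ell+1}\le(2/G)^{16hrG}\le G^{-r}\le1/|Q|.$$
Finally, $N/|Q|=o(1)$.

*Decoder.* For an edge $e$ of position $i$, let $X_e$ consist of the $e$-components of the symbols $w$ with $(i,w)\in X$. There are $2hrN$ edges, and their lists have total size at most $2h^2rN$. So fewer than $N/8$ vertices violate the degree bound, and fewer than $N/8$ violate the list bound.

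At each remaining vertex, list by exhaustive search the at most $\ell$ symbols with at least $r$ matches. If a message agrees with $X$ in $s$ positions, the first property shows that its outer symbol is listed at more than $N/2$ vertices. Apply (F2) and test the resulting messages. ∎

### C. Blocks

Choose independent uniform bijections $\pi_1,\dots,\pi_{4n}:[M]\times\Gamma\to V$. For a bijection $\pi$ and a word $w\in\Gamma^M$, write $\pi(w)=\{\pi(i,w_i):i\in[M]\}$.

An *index* is a pair $\omega=(j,\mu)\in[4n]\times\{0,1\}^K$. Its *block* is $R_\omega=\pi_j(\operatorname{enc}(\mu))$, a set of $M$ elements. Its *label* is the first $q\nu$ bits of $\mu$, read as a list of $q$ assignments $y$. Note that $q\nu=o(M)$.

Applying the decoder to each $\pi_j^{-1}(X)$ gives the following property.

**(D)** For $X\subseteq V$ with $|X|\le hM$, all indices with $|R_\omega\cap X|\ge s$ can be listed in polynomial time. In particular, their number is at most some polynomial $p(n)$.

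Independently of the earlier choices, draw an $h$-wise independent hash function from indices to $\{0,1\}^{2K/3}$. A random polynomial of degree less than $h$ over a large binary field provides one of polynomial size. *Keep* an index if its hash is zero.

**Lemma 3.** *With probability $1-o(1)$:*

- (a) *the blocks of any two distinct kept indices share fewer than $s$ elements;*
- (b) *every set $J$ of at most $h$ kept indices satisfies*
$$\sum_{\omega\in J}|R_\omega|-\Big|\bigcup_{\omega\in J}R_\omega\Big|\le64s|J|;$$
- (c) *for every $j$ and every label, at least $(2C)^M$ kept indices $(j,\mu)$ have that label.*

*Proof.* Condition on a code satisfying Lemma 2 and on the bijections. Call a sequence of $d$ distinct indices, with $2\le d\le h$, *dense* if at least $d/2$ of its blocks meet the union of their predecessors in at least $s$ elements.

By (D), there are at most $2^d(4n2^K)^{d/2}p(n)^d$ dense sequences of length $d$. Each is entirely kept with probability $2^{-2Kd/3}$. The expected number of kept dense sequences is therefore at most
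$$\sum_{d=2}^h\big(2\sqrt{4n}\,p(n)\,2^{-K/6}\big)^d=o(1).$$
Assume there is none. The case $d=2$ gives (a).

For (b), it suffices to show that every nonempty $J$ has a member whose block meets the union of the others in at most $64s$ elements. We can then delete that member and use induction.

Suppose $J$ has no such member. Form $J_0\subseteq J$ by including each member independently with probability $1/4$. Fix $\omega\in J$, and assign each shared element of $R_\omega$ to one other member whose block contains it. By (a), each member receives fewer than $s$ elements. The number assigned to members of $J_0$ has mean $\lambda>16s$ and variance at most $s\lambda$. By Chebyshev's inequality, it is below $s$ with probability at most $s\lambda/(\lambda-s)^2\le16/225$.

Since $1/4+16/225<1/2$, for some $J_0$ at least half the members of $J$ lie outside $J_0$ and meet its blocks in at least $s$ elements. Listing $J_0$ first gives a kept dense sequence, a contradiction.

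For (c), fix $j$ and a label. The number of kept indices has mean $2^{K/3-q\nu}$ and variance at most its mean. Apply Chebyshev's inequality and a union bound over the $4n2^{q\nu}$ choices. With probability $1-o(1)$, every count is at least half its mean, and so at least $2^{K/4}=h^{3M}\ge(2C)^M$. ∎

### D. Every selection contains a large part of a block

**Lemma 4.** *Let $\mathcal W\subseteq\Gamma^M$ contain at least $(2C)^M$ words, any two agreeing in fewer than $s$ positions. Fix $A\subseteq V$ with $|A|=\alpha$, and let $\pi$ be a uniform bijection. With probability at least $1/4$, there are $w\in\mathcal W$ and $W\subseteq A\cap\pi(w)$ such that*
$$|W|\ge M/2,\qquad |W\cap T_x|\le8M/C\quad\text{for all }x\notin\mathcal L(A).\tag{5}$$

*Proof.* Let $V_i=\pi(\{i\}\times\Gamma)$ and $p_i=|A\cap V_i|/|\Gamma|$. The variable $|A\cap V_i|$ is hypergeometric with mean $|\Gamma|/C$. Chebyshev's inequality gives $\Pr[p_i<1/(2C)]\le4C/|\Gamma|\le1/8$. So, with probability at least $1/2$, the set $I=\{i:p_i\ge1/(2C)\}$ has at least $3M/4$ members.

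Condition on such sets $V_i$. What remains random is an independent uniform ordering of each $V_i$. Let $p_*=\prod_{i\in I}p_i\ge(2C)^{-M}$.

For $w\in\mathcal W$, put $W_w=\{\pi(i,w_i):i\in I\}$. Let $E_w$ be the event that $W_w\subseteq A$ and $|W_w\cap T_x|\le8M/C$ for all $x\notin\mathcal L(A)$.

The event $W_w\subseteq A$ has probability $p_*$. Given this event, the elements of $W_w$ are independent and uniform in the sets $A\cap V_i$. For $x\notin\mathcal L(A)$, the conditional mean of $|W_w\cap T_x|$ is at most
$$|A\cap T_x|\cdot\frac{2C}{|\Gamma|}\le\frac{4M}{C}.$$
By Chernoff's bound, some such $x$ exceeds $8M/C$ with conditional probability at most $2^\nu e^{-4M/(3C)}\le1/2$. Hence $p_*/2\le\Pr[E_w]\le p_*$.

For $w\ne w'$, each position of $I$ contributes at most $p_i^2$ to $\Pr[E_w\cap E_{w'}]$ if the words differ there, and $p_i$ otherwise. Thus $\Pr[E_w\cap E_{w'}]\le p_*^2(2C)^s$. Since $|\mathcal W|p_*\ge1$, the second moment method gives
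$$\Pr\Big[\bigcup_wE_w\Big]\ge\frac{(|\mathcal W|p_*/2)^2}{|\mathcal W|p_*+|\mathcal W|^2p_*^2(2C)^s}\ge\frac18(2C)^{-s}.$$

Let $\Delta$ be the least number of orderings that must be changed to make some $E_w$ hold. Apply (F3) with $r=\mathbb E\Delta$. As $h\ge2^{10}$ and $M$ is large,
$$(\mathbb E\Delta)^2\le\frac M2\Big(\ln8+\frac Mh\ln(64h)\Big)\le\frac{M^2}{64}.$$
By Markov's inequality, $\Delta\le M/4$ with probability at least $1/2$. In that case, take the word $w$ whose event holds after the changes. Let $W$ consist of the elements $\pi(i,w_i)$ with $i\in I$ whose ordering was not changed. This set lies in $A$ and satisfies (5). ∎

### E. The objective function

For a kept index $\omega$, define its *trimmed block* $F_\omega$ as follows. Start with $F=R_\omega$. While some $x$ that is not refuted by the label of $\omega$ satisfies $|F\cap T_x|\ge s$, take the lexicographically first such $x$ and replace $F$ by $F\setminus T_x$.

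There are at most $M/s=h$ steps. Since $s\ge2M/C$, every relevant $x$ lies in $\mathcal L(R_\omega)$. So $F_\omega$ can be computed in polynomial time, by Lemma 1.

For $S\subseteq V$ and a set $J$ of kept indices, define
$$\delta(S,J)=\Big|S\cup\bigcup_{\omega\in J}F_\omega\Big|-\sum_{\omega\in J}\big(|F_\omega|-t\big).$$
Put $\tau=2m/t=h/256$, and let
$$f(S)=\min\Big\{m,\ \min_{|J|\le\tau}\delta(S,J)\Big\}.$$
Trimming cannot increase the left side of Lemma 3(b). Therefore
$$\delta(S,J)\ge\delta(\emptyset,J)\ge t|J|/2\qquad\text{whenever }|J|\le h.\tag{6}$$

**Lemma 5.** *If the conclusions of Lemmas 2 and 3 hold, then $f$ is a matroid rank function, every singleton has value $1$, and $f$ can be evaluated in polynomial time.*

*Proof.* By (6), $f(\emptyset)=0$ and every singleton has value $1$. The function $f$ is integer valued. Its marginals are $0$ or $1$, because this is true of each $\delta(\cdot,J)$.

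We check submodularity for two sets $S,S'$. If $f(S)=m$ or $f(S')=m$, it follows from monotonicity. Otherwise, let $J,J'$ attain the two minima. As a function of the pair $(S,J)$, $\delta$ is a coverage function minus a modular function. Hence
$$f(S)+f(S')\ge\delta(S\cup S',J\cup J')+\delta(S\cap S',J\cap J').$$
The last term is at least $f(S\cap S')$. The other term is at least $f(S\cup S')$: by definition if $|J\cup J'|\le\tau$, and by (6) if $\tau<|J\cup J'|\le2\tau$.

The greedy algorithm computes the rank of any set from the ranks of sets of size at most $m$. So let $|S|\le m$, and let $J$ minimize $\delta(S,\cdot)$ subject to $|J|\le\tau$. For a proper subset $J'$ of $J$, put $X=S\cup\bigcup_{\omega\in J'}F_\omega$ and $J''=J\setminus J'$. By (6),
$$0\ge\delta(S,J)-\delta(S,J')\ge\frac{t|J''|}2-\sum_{\omega\in J''}|F_\omega\cap X|.$$
Thus some $\omega\in J''$ has $|R_\omega\cap X|\ge t/2\ge s$. Also $|X|\le m+\tau M\le hM$, so (D) lists this index.

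Consequently, $J$ occurs in the search tree that starts at $\emptyset$ and repeatedly adds a kept index listed by (D). The tree has constant depth $\tau$ and polynomial branching. We evaluate $\delta$ at all its nodes. ∎

The reduction outputs a circuit for this evaluation procedure, together with $\alpha$ and $\beta$.

### F. Completion of the proof

*Suppose some $x$ has no refutation.* Then $|F_\omega\cap T_x|<s$ for every kept index. For $S\subseteq T_x$ and $|J|\le\tau$, inequality (6) gives
$$\delta(S,J)\ge|S|+\delta(\emptyset,J)-s|J|\ge|S|.$$
So $f(S)=\min\{m,|S|\}$ on subsets of $T_x$. Hence $f^\star=\operatorname{val}(T_x)=m$.

*Suppose every $x$ has a refutation.* Consider the event that Lemma 3(c) holds and that kept indices with the same $j$ have words agreeing in fewer than $s$ positions. It has probability $1-o(1)$ by Lemma 3, and it depends only on the code and the hash function. Condition on a code and a hash function in this event. The bijections are still independent and uniform.

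Fix $A$ with $|A|=\alpha$. By Lemma 1, one label $Y$ can refute every member of $\mathcal L(A)$. For each $j$, apply Lemma 4 to the words of the kept indices $(j,\mu)$ with label $Y$. All $4n$ applications fail with probability at most $(3/4)^{4n}$. Since $2^n(3/4)^{4n}=o(1)$, with probability $1-o(1)$ some application succeeds for every $A$.

For a given $A$, we thus have a kept index $\omega$ with label $Y$ and a set $W\subseteq A\cap R_\omega$ satisfying (5). Each trimming step for $\omega$ uses some $x\notin\mathcal L(A)$, so it deletes at most $8M/C=M/(4h)$ elements of $W$. There are at most $h$ steps. Therefore
$$|A\cap F_\omega|\ge M/2-M/4=m.$$
The attacker can leave exactly $m$ elements, all in $F_\omega$. Their value is at most $\delta(F_\omega,\{\omega\})=t$. Hence $f^\star\le t$.

Finally, choose the largest power of two $h$ with $h^{1536h}\le\rho_0$. For large $\rho_0$, we have $h\ge2^{10}$ and $h=\Omega(H(\rho_0))$. The theorem follows from (3). ∎

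## Appendix B: Proof of Theorem 2

### A. Proof of Algorithm 1's approximation performance

Any set containing the $\beta+1$ best singletons has resilient value at least $v$. From any set, the attacker can remove the $\beta$ best singletons. Hence $v\le f^\star\le mv$.

We may thus assume $v>0$ and fix the guess with $f^\star/2<\theta\le f^\star$. Let $A^\star$ be an optimal set of size $\alpha$. Recall that $\eta=\theta/(4m)$ and $k=m/L$.

**Lemma 6.** *There is a set $T$ of $\beta$ elements such that $|T\cap\operatorname{cl}(Z)|\le k$ whenever $f(Z)\le\eta k$.*

*Proof.* Let $F$ minimize $f(F)-2\eta|F|$ over the subsets of $A^\star$ of size at most $m$. Then $f(F)\le2\eta m=\theta/2$. Choose any $T\subseteq A^\star\setminus F$ with $|T|=\beta$.

We claim that $f(S)\ge2\eta|S|$ for $S\subseteq T$ with $|S|\le m$. By submodularity, $f(S)\ge f(F\cup S)-f(F)$. If $|F\cup S|\le m$, the claim follows from the choice of $F$. Otherwise $f(F\cup S)\ge f^\star\ge\theta$, so $f(S)\ge\theta/2\ge2\eta|S|$.

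Now suppose $S\subseteq T\cap\operatorname{cl}(Z)$ has $\lfloor k\rfloor+1\le m$ elements. Then
$$2\eta|S|\le f(S)\le f(Z)+\eta|S|\le\eta k+\eta|S|.$$
This gives $|S|\le k$, a contradiction. ∎

**Lemma 7.** *If step (b) ends with $|A_2|<m$, then $\operatorname{val}(A)\ge\theta/2$.*

*Proof.* Put $\phi(S)=f(S)-\eta|S|$. This function is submodular, and it is nonnegative on subsets of $A_2$. For each $e\notin A_1\cup A_2$, the rejection of $e$ provides a set $S_e\subseteq A_2\cup\{e\}$ with $e\in S_e$ and $\phi(S_e)<0$.

Fix an attack $B$, and choose $O\subseteq A^\star\setminus B$ with $|O|=m$. Form the union $U$ of the sets $S_e$ for $e\in O\setminus A$, one set at a time. Each new set meets the previous union inside $A_2$. Submodularity therefore shows that $\phi$ never increases, so $\phi(U)\le0$. It follows that
$$f(O\setminus A)\le f(U)\le\eta|U|\le2\eta m=\theta/2.$$
Consequently,
$$f(A\setminus B)\ge f(O\cap A)\ge f(O)-f(O\setminus A)\ge\theta/2.\qquad∎$$

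Call a sample $A_1$ *unlucky* if some $Z\subseteq A_1$ satisfies
$$|Z|\le k,\qquad x(\operatorname{cl}(Z))\le2k,\qquad |(A_1\cap\operatorname{cl}(Z))\setminus Z|\ge m-2k.$$

**Lemma 8.** *For every $x\in P$, the sample is unlucky with probability at most $1/2$.*

*Proof.* Let $d=\lceil m-2k\rceil\ge m/2$. Apply (2) to each union of a set $Z$ with $d$ further elements of $\operatorname{cl}(Z)$. The probability is at most
$$\sum_{j\le k}\frac{\beta^j}{j!}\cdot\frac{(2k)^d}{d!}\le\Big(\frac{e\alpha}{k}\Big)^k\Big(\frac{4e}{L}\Big)^{m/2}=\Big[(e\rho L)^{1/L}\Big(\frac{4e}L\Big)^{1/2}\Big]^m.$$
By the choice of $L$, the bracket is at most $(4e/44)^{1/2}<1/2$. ∎

Consider an iteration whose score is at most $\eta k$. Since $\eta k<\theta/2$, Lemma 7 gives $|A_2|=m$, so $A=A_1\cup A_2$. By step (b), at most $k$ elements of $A_2$ survive the attack. Hence $|A_1\setminus B|\ge m-k$.

The set $Z$ built in step (d) satisfies $\eta|Z|\le f(Z)\le\eta k$ and $A_1\setminus B\subseteq\operatorname{cl}(Z)$. So either the sample is unlucky, or $x(\operatorname{cl}(Z))>2k$ and step (e) updates $x$.

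At each update, Lemma 6 gives $\langle\mathbf 1_{\operatorname{cl}(Z)},x-\mathbf 1_T\rangle>k$. Projection onto $P$ does not increase the distance to $\mathbf 1_T\in P$. Hence $\|x-\mathbf 1_T\|^2$ decreases by at least
$$2\frac kn\cdot k-\frac{k^2}{n^2}\cdot n=\frac{k^2}n.$$
It starts at most $n$, so there are at most $n^2/k^2\le n^2L^2$ updates.

Lemma 8 holds conditionally on all earlier iterations. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-n}$, more than $n^2L^2$ of the $8n^2L^2$ samples are not unlucky. Some iteration then has score greater than
$$\eta k=\frac{\theta}{4L}>\frac{f^\star}{8L}.$$
The returned set has at least this score, and its resilient value is at least its score divided by $\gamma$.

### B. Proof of Algorithm 1's running time

There are $O(\log(2m))$ guesses, each with $8n^2L^2$ iterations. Each test in step (b) is one minimization of the submodular function $f(S)-\eta|S|$.

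The projection onto $P$ subtracts a common number from all coordinates and clips them to $[0,1]$. That number is found by sorting. Each update multiplies a common denominator of the coordinates of $x$ by an integer of polynomial magnitude, so all numbers have polynomial length. ∎

## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* Suppose an algorithm as in part 1 exists. Run it several times, with a polynomial time limit, on the instance from Theorem 1. Compute the resilient value of each output using the NP oracle, and accept if some value is at least $m/(cH(\rho_0))$. This decides a $\Sigma_2^p$-complete problem in $\mathrm{BPP}^{\mathrm{NP}}$.

The implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}\subseteq\mathrm{BPP}$ relativizes [20]. We therefore obtain $\mathrm{PH}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$.

For part 2, replace $f$ by
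$$f_\kappa(S)=(1-\kappa)|S|+\kappa f(S).$$
Every singleton has value $1$. Since $f(V)\le m<n$, some element $e$ has $f(e\mid V\setminus\{e\})=0$. So the curvature of $f_\kappa$ is exactly $\kappa$. The optimum is $m$ in the first case of Theorem 1, and less than $(1-\kappa)m+\kappa m/(cH(\rho_0))$ in the second. Choose $\rho_0$ with $1/(cH(\rho_0))<\varepsilon$, and argue as before.

For the last claim, sort the singleton values as $v_1\ge\dots\ge v_n$. Removing the $\beta$ best singletons from any selection shows that $f^\star\le v_{\beta+1}+\dots+v_\alpha$. By [1, Lemma 1], $f(S)\ge(1-\kappa_f)\sum_{e\in S}f(\{e\})$ for every $S$. So any $m$ of the first $\alpha$ elements have value at least $(1-\kappa_f)f^\star$. ∎

*Proof of Corollary 2.* An attack chooses $m$ of the $\alpha$ selected sets so as to minimize their union. For every $\varepsilon>0$, this problem has a polynomial-time $O(\alpha^{1/4+\varepsilon/2})$-approximation [21]. Use it as the attack oracle in Theorem 2, and note that $L=O(\log(2\alpha))$. ∎

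## References

[1] V. Tzoumas, K. Gatsis, A. Jadbabaie, and G. J. Pappas, "Resilient monotone submodular function maximization," arXiv:1703.07280, 2017.

[2] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *J. Mach. Learn. Res.*, 2008.

[3] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," arXiv:1507.06616.

[4] I. Bogunovic, S. Mitrović, J. Scarlett, and V. Cevher, "Robust submodular maximization: A non-uniform partitioning approach," *ICML*, 2017.

[5] L. Mualem, E. R. Elenberg, M. Feldman, and A. Karbasi, "Submodular minimax optimization: Finding effective sets," arXiv:2305.16903.

[6] C. Grüne and L. Wulf, "Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization," *IPCO*, 2025.

[7] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," *FOCS*, 1999.

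[8] M.-F. Balcan and N. J. A. Harvey, "Submodular functions: Learnability, structure, and optimization," *SIAM J. Comput.*, 2018.

[9] S. Dobzinski and J. Vondrák, "From query complexity to computational complexity," *STOC*, 2012.

[10] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," *FOCS*, 1995.

[11] L. J. Stockmeyer, "The polynomial-time hierarchy," *Theoret. Comput. Sci.*, 1976.

[12] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, 2000.

[13] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," *FOCS*, 2001.

[14] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, 1954.

[15] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, 1987.

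[16] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *J. Complexity*, 1997.

[17] V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy," *IEEE Trans. Inf. Theory*, 2008.

[18] V. Guruswami and C. Wang, "Linear-algebraic list decoding for variants of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, 2013.

[19] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[20] S. Zachos, "Probabilistic quantifiers and games," *J. Comput. System Sci.*, 1988.

[21] E. Chlamtáč, M. Dinitz, and Y. Makarychev, "Minimizing the union: Tight approximations for small set bipartite vertex expansion," *SODA*, 2017.
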